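\documentclass[12pt, leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\usepackage{parskip}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\mass}{\mathfrak{m}}
\newcommand{\Nb}{\bar N}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[Periodic Anderson acceleration of gradient methods]
{Periodic Anderson acceleration of gradient methods: step size limits and convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Anderson acceleration with window length $m$ has been observed to become less sensitive to the step size $\eta$ when it is applied only at every $q$-th iteration. We give a quantitative theory for $q\le m+1$, which includes overlapping windows. On strongly convex quadratics with largest eigenvalue $L$, and for $m+1=Nq$, the exact limit on $\eta L$ for convergence from arbitrary starting values is $\csc^2\big(q^{-1}\arcsin (N+1)^{-1/2}\big)$. The limit is $m+2$ for $q=1$, and it has order $qm$ for all $q\le m+1$. For $q\ge2$ and $\eta L\le q^2/\pi^2$, the asymptotic cost per digit is $O(\kappa/m+\sqrt\kappa)$ gradients, where $\kappa$ is the condition number. This order is sharp when $q$ divides $m+1$. For large $m$ and $\kappa\to\infty$, an overlap of one iterate doubles the worst-case speed of the restarted method. The convergence rates carry over, locally, to Anderson acceleration of the energy adaptive gradient method (AEGD) on non-quadratic objectives.
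\end{abstract}

\maketitle

\section{Introduction}

Consider the minimization problem
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x),
\end{equation}
with $f$ smooth and bounded from below. Near a minimizer at which the Hessian has extreme eigenvalues $0<\mu<L$, gradient descent (GD) has two weaknesses. It is unstable if the step size $\eta$ exceeds $2/L$, and it needs on the order of $\kappa=L/\mu$ iterations per digit of accuracy.

Liu, He and Tian \cite{LHT} addressed both by combining the energy adaptive gradient method (AEGD) of \cite{LT} with Anderson acceleration (AA) \cite{And}. Their scheme, AA$(m,q)$, mixes the last $m+1$ iterates once in every $q$ steps, and their experiments use $q=m$. They found this periodic version less sensitive to $\eta$ and $m$ than the usual AA$(m,1)$. Their theorems, however, concern GD with $q=1$ and $\eta\le 2/(L+\mu)$, and they express the acceleration through a gain $\delta_k\le1$ that is known only after the step has been taken. Three questions are left open. How large may $\eta$ be? How much acceleration is guaranteed? Does the combination with AEGD, which is not a fixed-point iteration in $x$, converge?

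The main difficulty is that for $q\le m$ each window contains iterates from before the previous mixing, so that the cycles cannot be studied one at a time. We sum the optimality conditions of all cycles and estimate the sum in the frequency domain. The results are as follows.
\begin{itemize}
\item We determine the step size limit exactly when $q$ divides $m+1$, and up to an absolute factor otherwise (Theorem \ref{thm1}). It is $(m+2)/L$ for $q=1$ and $(16m^2/\pi^2+O(m))/L$ for $q=m$.
\item We bound the worst-case rate in terms of the condition number of a Kac--Murdock--Szeg\H{o} matrix (Theorem \ref{thm2}). When $q$ divides $m+1$ the bound is sharp up to $\lceil\frac\pi2\sqrt{\eta L}\,\rceil$ iterations per cycle. The period $q=2$ already gives a speedup of order $\min\{m,\sqrt\kappa\}$ over GD.
\item For the choice $q=m$ of \cite{LHT}, with $m$ large and $\kappa\to\infty$, the worst-case factor per iteration is about $1-4m/\kappa$. For the restarted method it is about $1-2m/\kappa$ (Theorem \ref{thm3}).
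\item We prove local convergence of AA-AEGD with the same step sizes and rates (Theorem \ref{thm4}). If the energy differs between coordinates, the residuals are measured in a norm weighted by the energy. An example shows what goes wrong without this weight.
\end{itemize}
As is usual for multistep methods, stability and worst-case rates refer to arbitrary starting values. All convergence statements therefore cover the start from a single point. The lower bounds for $q\le m$ use the freedom in the starting values; see Remark \ref{scope}.

\subsection{Related work}
Periodic mixing was developed for linear systems in \cite{PSP,SPP} and for electronic structure calculations in \cite{BSP}. Banerjee, Suryanarayana and Pask \cite{BSP} use overlapping windows, report a reduced sensitivity to the step size, and ask for a rigorous quantitative explanation. With unlimited memory, AA and its periodic version are closely tied to GMRES \cite{WN,LP}. Without overlap, each cycle obeys a Chebyshev bound \cite{SAB}, and a nonlinear analysis is given in \cite{FLS}. He and Leveque \cite{HL} obtain a sufficient condition for convergence when the underlying iteration is not contractive. In our notation it requires $q\ge m+1$, and they note that their argument does not extend to overlapping windows. That information from earlier cycles can speed up a restarted method is familiar from \cite{BJM}.

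For $q=1$ and contractive maps, convergence was proved in \cite{TK}, the gain was introduced in \cite{EPRX}, and a strictly improved convergence factor for symmetric problems was obtained in \cite{GLZ}. The work closest to ours in method is that of Lerman and Zhang \cite{LZ}. They characterize when AA$(m,1)$ beats the norm of an affine contraction, using polynomial certificates in one direction and measures with cosine moments $\rho,\rho^2,\dots$ in the other. Our lower bounds use moments of the same form. Here the matrix is symmetric, and the rotation is produced by the mixing rather than by complex eigenvalues. Testing a method on Chebyshev nodes is classical \cite{Gr}. The summation argument is borrowed from the stability theory of multistep methods \cite{NO}, and Fej\'er-type weights have been used to stabilize iterations with fixed coefficients \cite{DK}.

\subsection{Organization}
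Section 2 describes the method and states the criterion behind all our convergence results. Section 3 treats GD on quadratic functions, and Section 4 treats AEGD on general functions. Examples are given in Section 5 and open questions in Section 6. The appendices contain the proofs.

\section{Review of periodic Anderson acceleration}

Throughout, $m\ge1$ and $1\le q\le m+1$. We write
\[
m+1=Nq+t,\quad 0\le t<q,\qquad \Nb=\lceil (m+1)/q\rceil .
\]
Algorithm \ref{alg1} is the scheme of \cite{LHT} for GD, with relaxation parameter $\beta=1$. The quantities that are mixed are the plain updates $x_j+R_j$. Thus $q=1$ is the standard windowed method and $q=m+1$ is the restarted one.

\begin{algorithm}
\caption{AA-GD$(m,q)$}\label{alg1}
\begin{algorithmic}[1]
\Require initial point $x_0$, step size $\eta$, window length $m$, period $q$
\For{$k=0,1,\dots$}
\State $R_k=-\eta\nabla f(x_k)$, \quad $m_k=\min\{m,k\}$
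\If{$k$ is a positive multiple of $q$}
\State choose $\alpha^k$ minimizing $\|\sum_{j=k-m_k}^k\alpha_jR_j\|$ subject to $\sum_j\alpha_j=1$
\State $x_{k+1}=\sum_{j=k-m_k}^k\alpha_j^k(x_j+R_j)$
\Else
\State $x_{k+1}=x_k+R_k$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

In this section and the next,
\begin{equation}\label{quad}
f(x)=\tfrac12x^\top Ax-b^\top x,\qquad A=A^\top,\quad \sigma(A)\subset[\mu,L],\quad 0<\mu<L .
\end{equation}
Put $x^*=A^{-1}b$, $M=I-\eta A$ and $g_k=\nabla f(x_k)$. Let $y_0=x_0$ and $y_p=\sum_j\alpha_j^{pq}x_j$ for $p\ge1$, and let $u_p=\nabla f(y_p)$. Then $x_{pq+1}=y_p-\eta u_p$, so that
\begin{equation}\label{block}
g_{pq+i}=M^iu_p,\qquad 1\le i\le q .
\end{equation}
For $p\ge\Nb$, the window at time $pq$ consists of $N$ complete blocks \eqref{block} and the last $t$ vectors of one more block. Define
\begin{align*}
\cP&=\operatorname{span}\{(1-\eta\lambda)^i:1\le i\le q\}=\{P:\deg P\le q,\ P(1/\eta)=0\},\\
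\cP'&=\operatorname{span}\{(1-\eta\lambda)^i:q-t<i\le q\}.
\end{align*}
Call $(P_1,\dots,P_{\Nb})$ \emph{admissible} if $P_1,\dots,P_N\in\cP$ and, when $t>0$, $P_{N+1}\in\cP'$. For $p\ge \Nb$, the vector $u_p$ is the point of least norm in the affine space
\begin{equation}\label{hull}
\mathcal W_p=\Big\{\sum_{j=1}^{\Nb}P_j(A)u_{p-j}:\ (P_j)\text{ admissible},\ \sum_jP_j(0)=1\Big\}.
\end{equation}
It is characterized by
\begin{equation}\label{orth}
u_p\in\mathcal W_p,\qquad \langle u_p,w\rangle=\|u_p\|^2\quad\text{for all }w\in\mathcal W_p .
\end{equation}
In particular the iterates are unique, even if the coefficients are not.

By a \emph{run} we mean the sequence obtained when the starting values $y_0,\dots,y_{\Nb-1}$ are arbitrary and all later $y_p$ are computed by mixing. The output of Algorithm \ref{alg1} is a run. For $q=m+1$ every run is of this form.

We say that $\rho>0$ is \emph{certified} on $[\mu,L]$ if there is an admissible family $(Q_j)$ such that
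\begin{subequations}\label{cert}
\begin{align}
&\sum_{j=1}^{\Nb}Q_j(\lambda)\cos j\theta\le1\qquad\text{for all }\lambda\in[\mu,L],\ \theta\in\R,\label{certa}\\
&\Gamma:=\sum_{j=1}^{\Nb}Q_j(0)\rho^j>1.\label{certb}
\end{align}
\end{subequations}

\begin{lemma}[Frequency criterion]\label{lem1}
If $\rho$ is certified on $[\mu,L]$, then every run on every function \eqref{quad} satisfies
\[
\sum_{p\ge\Nb}\rho^{-2p}\|u_p\|^2\le\frac{2\Nb+1}{\Gamma-1}\sum_{p<\Nb}\rho^{-2p}\|u_p\|^2 .
\]
Hence $\|x_k-x^*\|=O(\rho^{k/q})$.
\end{lemma}
See Appendix \ref{appA} for the proof. The lemma assumes nothing about the size of the coefficients or the rank of the window, and $M$ need not be a contraction.

\section{Periodic Anderson acceleration for gradient descent}

Let $\tau(m,q)$ be the supremum of all $T$ such that every run, on every strongly convex quadratic with $\eta\lambda_{\max}(A)<T$, converges to $x^*$. For given $m,q,\eta,\mu,L$, define the worst-case factor per cycle by
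\[
\varrho=\sup\ \limsup_{k\to\infty}\|x_k-x^*\|^{q/k},
\]
where the supremum is over all dimensions, all functions \eqref{quad} and all runs. The factor per gradient evaluation is $\varrho^{1/q}$. For integers $s\ge1$, set
\begin{equation}\label{tau}
\tau_s(q)=\csc^2\Big(\frac1q\arcsin\frac1{\sqrt{s+1}}\Big).
\end{equation}

\begin{theorem}[Step size limit of AA-GD]\label{thm1}
If $\eta L<\tau_N(q)$, then some $\rho<1$ is certified on $[\mu,L]$, so that $\varrho<1$. Moreover:
\begin{itemize}
\item[(i)] $\tau(m,q)=\tau_N(q)$ if $t=0$;
\item[(ii)] $\tau_N(q)\le\tau(m,q)\le\tau_N(q)+m+q+1$ if $t=1$;
\item[(iii)] $\tau_N(q)\le\tau(m,q)\le\tau_{2N+1}(q)$ for every $t$.
\end{itemize}
Whenever $\eta L$ exceeds one of these upper bounds, some run diverges geometrically on a quadratic with $\lambda_{\max}(A)=L$ and condition number at most $q^2$.
\end{theorem}
This is proved in Appendix \ref{appB}. In particular,
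\[
\tau(m,1)=m+2,\qquad \tau(m,m)=\frac{16m^2}{\pi^2}+O(m),\qquad \tau(m,m+1)=\csc^2\frac{\pi}{4(m+1)} .
\]
For $0\le\vartheta\le\pi/4$ we have $\sin\vartheta\le q\sin(\vartheta/q)\le\vartheta\le\frac{\pi}{2\sqrt2}\sin\vartheta$. Therefore $\frac8{\pi^2}(s+1)q^2\le\tau_s(q)\le(s+1)q^2$, and for all $q\le m+1$,
\[
\frac{8}{\pi^2}\,q(m+2)\le\tau(m,q)\le4q(m+1).
\]
Mixing $q$ times less often thus enlarges the stable range of step sizes by a factor of order $q$.

We turn to the rate. Let $\omega_-(\rho)$ and $\omega_+(\rho)$ be the smallest and largest eigenvalues of the Kac--Murdock--Szeg\H{o} matrix \cite{KMS}
\[
K(\rho)=\big(\rho^{|i-j|}\big)_{0\le i,j\le N}.
\]
Let $T_d$ be the Chebyshev polynomial of degree $d\ge1$, and put $X_d=T_d\big(\frac{\kappa+1}{\kappa-1}\big)$. Define $\rho_N(d)$ as the unique solution in $(0,1)$ of
\begin{equation}\label{kms}
\frac{\omega_+(\rho)}{\omega_-(\rho)}=\frac{X_d+1}{X_d-1}.
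\end{equation}
For $N=1$ this is the Chebyshev factor $1/X_d$.

\begin{theorem}[Convergence rate of AA-GD]\label{thm2}
\leavevmode
\begin{itemize}
\item[(i)] Let $h$ be an integer with $1\le h<q$ and $\eta L\le\csc^2\frac{\pi}{2h}$. Then every $\rho\in(\rho_N(q-h),1)$ is certified on $[\mu,L]$, so that $\varrho\le\rho_N(q-h)$.
\item[(ii)] If $t=0$, then $\varrho\ge\rho_N(q)$ for every $\eta>0$.
\item[(iii)] For fixed $N$ and $d$, as $\kappa\to\infty$,
\[
1-\rho_N(d)\sim(N+1)\Big(1+\cos\frac{\pi}{N+1}\Big)\frac{d^2}{\kappa}.
\]
\end{itemize}
\end{theorem}
The step size condition in (i) holds with $h=1$ for $\eta L\le1$, with $h=2$ for $\eta L\le2$, and always with $h=\lceil\frac\pi2\sqrt{\eta L}\,\rceil$. No lower bound on $\eta$ is needed. When $t=0$, an untuned step size therefore costs at most $h$ of the $q$ degrees in \eqref{kms}, compared with the best one. This is a precise form of the insensitivity reported in \cite{LHT,BSP}.

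\begin{corollary}\label{cor}
There are absolute constants $c_1,c_2>0$ with the following property. If $\kappa\ge2$, $2\le q\le m+1$ and $\eta L\le\csc^2\frac{\pi}{2\lfloor 2q/3\rfloor}$, then
\[
\varrho^{1/q}\le\exp\Big(-c_1\min\Big\{\frac m\kappa,\frac1{\sqrt\kappa}\Big\}\Big).
\]
If $\kappa\ge2$ and $t=0$, the reverse inequality holds with $c_2$ in place of $c_1$, for every $\eta>0$.
\end{corollary}
The range of step sizes in the corollary contains $\eta L\le\max\{1,q^2/\pi^2\}$, and for $q\ge3$ it contains $\eta L\le2$. Theorem \ref{thm2} and the corollary are proved in Appendix \ref{appC}.

Theorem \ref{thm2}(i) makes no use of the incomplete block. For $q=m$ this block is a single vector. By Theorem \ref{thm1}(ii) it has little effect on the step size limit, but it has a large effect on the rate.

\begin{theorem}[Convergence rate of AA-GD for $q=m$]\label{thm3}
Let $q=m\ge3$, $\eta L\le1$ and $d=m-\lceil\sqrt{m+1}\,\rceil$. Then every $\rho<1$ with
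\[
\rho>2X_d-\sqrt{4X_d^2-3}
\]
is certified on $[\mu,L]$. For fixed $m$ and $\eta L$,
\[
4d^2\le\liminf_{\kappa\to\infty}\kappa(1-\varrho)\le\limsup_{\kappa\to\infty}\kappa(1-\varrho)\le4m^2 .
\]
\end{theorem}
Appendix \ref{appD} contains the proof.

\begin{remark}
Measure the speed by $\kappa(1-\varrho^{1/q})$ as $\kappa\to\infty$, so that GD with $\eta=1/L$ has speed $1$. For $\eta L\le1$, the speed of AA-GD$(m,m)$ is $4m-O(\sqrt m)$. By Theorem \ref{thm2}, the speed of the restarted method is $2m+O(1)$. For every $q$ dividing $m+1$ the speed is at most
\[
(m+1)\Big(1+\frac1N\Big)\Big(1+\cos\frac\pi{N+1}\Big)\le2.28\,(m+1).
\]
For large $m$, the choice made in \cite{LHT} is better than all of these.
\end{remark}

\begin{remark}\label{scope}
For $q=m+1$, the slow and divergent runs constructed below start from a single point. For $q\le m$ they use suitably chosen starting values, and we do not know whether Algorithm \ref{alg1}, on an exact quadratic, can come equally close to the bounds. By homogeneity, the divergent runs can start arbitrarily near $x^*$. So beyond the upper bounds of Theorem \ref{thm1}, arbitrarily small errors in $\Nb$ mixing steps can make a converged run diverge. All results assume exact arithmetic. When $\eta L>2$, the gradient may grow by a factor $(\eta L-1)^q$ within a cycle.
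\end{remark}

\section{Periodic Anderson acceleration for AEGD}

\subsection{Review of AEGD}
Choose $c$ with $f+c>0$ and let $F=\sqrt{f+c}$. AEGD \cite{LT} carries an energy vector $r_k\in(0,\infty)^n$, by default with $r_0=F(x_0)\mathbf 1$. With all operations taken componentwise, it computes
\begin{equation}\label{aegd}
v_k=\frac{\nabla f(x_k)}{2F(x_k)},\qquad r_{k+1}=\frac{r_k}{1+2\eta v_k^2},\qquad R_k=-2\eta r_{k+1}v_k,
\end{equation}
and moves to $x_k+R_k$. This is a gradient step with the matrix step size $\eta\diag(r_{k+1})/F(x_k)$, which depends on the whole past.

\subsection{Algorithm}
AA-AEGD$(m,q)$ is Algorithm \ref{alg1} with $R_k$ given by \eqref{aegd}. On non-quadratic functions, unregularized mixing can diverge even under strong convexity \cite{QLD}. As in \cite{LHT,SAB} we add a Tikhonov term, and let $\alpha^k$ solve
\begin{equation}\label{reg}
\min_{\sum_j\alpha_j=1}\ \Big\|\sum_{j=k-m_k}^k\alpha_jR_j\Big\|_k^2+\varepsilon\|\alpha\|^2\sum_{j=k-m_k}^k\|R_j\|_k^2 .
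\end{equation}
If all these $R_j$ vanish, we take $\alpha^k=(0,\dots,0,1)$. The penalty is scaled with the residuals, since a fixed penalty would eventually dominate them. For $\|\cdot\|_k$ we consider the Euclidean norm, as in \cite{LHT}, and the \emph{energy norm}
\[
\|z\|_k^2=\sum_{i=1}^n z_i^2/r_{k+1,i}.
\]

\subsection{Convergence}
Let $f$ be $C^2$ near a stationary point $x^*$ with $\nabla^2f(x^*)\succ0$. Fix $\bar r\in(0,\infty)^n$, and put
\[
W=\diag(\bar r)/F(x^*),\qquad A=W^{1/2}\,\nabla^2f(x^*)\,W^{1/2}.
\]

\begin{theorem}[Convergence of AA-AEGD for non-quadratic functions]\label{thm4}
Suppose that $\sigma(A)\subset[\mu,L]$ and that $\rho<1$ is certified on $[\mu,L]$. Use the energy norm in \eqref{reg}. If $\bar r$ is a multiple of $\mathbf 1$, the Euclidean norm may be used instead. Then for every sufficiently small $\varepsilon>0$ there are $\delta,C>0$ such that $\|x_0-x^*\|+\|r_0-\bar r\|<\delta$ implies, for all $k$,
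\[
\|x_k-x^*\|\le C\rho^{k/q}\|x_0-x^*\|,\qquad r_k\ge\big(1-C\|x_0-x^*\|^2\big)r_0 .
\]
\end{theorem}
The proof is in Appendix \ref{appE}. The default initialization corresponds to $\bar r=F(x^*)\mathbf 1$ and $A=\nabla^2f(x^*)$. With this initialization, AA-AEGD$(m,q)$ converges locally whenever $\eta L<\tau_N(q)$, and it attains every factor certified in Theorems \ref{thm2} and \ref{thm3}. The same proof applies to AA-GD with the regularization \eqref{reg}.

\section{Examples}

\subsection{Step size limits for $m=5$}
Theorem \ref{thm1} gives the following values and ranges. The limit for GD is $2$.
\begin{center}
\begin{tabular}{c|cccccc}
$q$ & 1 & 2 & 3 & 4 & 5 & 6\\ \hline
$\tau(5,q)$ & $7$ & $14.93$ & $24.09$ & $[26.27,\,58.70]$ & $[40.86,\,51.87]$ & $58.70$
\end{tabular}
\end{center}

\subsection{A run at the limit}
Let $m=q=1$, $A=LI$ on $\R^2$ and $\eta L=3$, so that $M=-2I$. Take $u_p=(\cos\frac{2\pi p}3,\sin\frac{2\pi p}3)$. The point of least norm on the line through $-2u_{p-1}$ and $-2u_{p-2}$ is their midpoint, which is $u_p$. This run has period three.

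\subsection{The role of the energy norm}
Freeze the step size of AEGD at a positive diagonal matrix $D$, and let $f$ be quadratic with Hessian $H\succ0$. A plain step then multiplies $R_k$ by $M=I-DH$. Consider
\[
M=\begin{pmatrix}2&-2\\1&-5/6\end{pmatrix},\qquad\sigma(M)=\{1/2,\,2/3\}.
\]
This matrix occurs, up to an orthogonal change of basis. Indeed, write $I-M=V\Lambda V^{-1}$, take $D=VV^\top$ and $H=V^{-\top}\Lambda V^{-1}$, and diagonalize $D$.

For $u=(1,0)$ we have $Mu=(2,1)$ and $M^2u=(2,7/6)$. The point of least Euclidean norm on the line through these two points is $2u$. So from $R_0=u$, Euclidean AA$(1,2)$ doubles the residual in every cycle, although the plain iteration converges with factor $2/3$. Convergence of the underlying sequence is thus not enough for mixing to help. In the energy norm $M$ is self-adjoint, and Theorem \ref{thm1} gives convergence.

\section{Conclusion}

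For $q\le m+1$, Anderson mixing raises the step size limit of GD by a factor of order $qm$. For $q\ge2$, it raises the worst-case speed by at least a constant times $\min\{m,\sqrt\kappa\}$ over a wide range of step sizes. Both gains persist locally for AEGD. The exact limit when $q$ does not divide $m+1$ remains open. So do the sharpness of the lower bounds for one-point starts with $q\le m$, and the behavior of AA-AEGD far from a minimizer.

\appendix

\section{Proof of Lemma \ref{lem1} and construction of slow runs}\label{appA}

\subsection{Proof of Lemma \ref{lem1}}
Let $(Q_j)$ satisfy \eqref{cert}, and set $P_j^*=\rho^jQ_j/\Gamma$, so that $\sum_jP_j^*(0)=1$. For arbitrary vectors $u_0,\dots,u_J$ with $J\ge\Nb$, put $w_p=\sum_jP_j^*(A)u_{p-j}$. We claim that
\begin{equation}\label{master}
\begin{split}
(\Gamma-1)\sum_{p=\Nb}^J\rho^{-2p}\|u_p\|^2\le{}&(2\Nb+1)\sum_{p<\Nb}\rho^{-2p}\|u_p\|^2\\
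&+\Gamma\sum_{p=\Nb}^J\rho^{-2p}\langle u_p,u_p-w_p\rangle .
\end{split}
\end{equation}
Let $z_p=\rho^{-p}u_p$ for $0\le p\le J$ and $z_p=0$ otherwise, and let $\hat z(\theta)=\sum_pz_pe^{\mathrm ip\theta}$. Each $Q_j(A)$ is real and symmetric, so Parseval's identity and \eqref{certa} give
\[
\sum_{p=0}^J\sum_{j=1}^{\Nb}\langle z_p,Q_j(A)z_{p-j}\rangle
=\frac1{2\pi}\int_0^{2\pi}\hat z^*\Big(\sum_jQ_j(A)\cos j\theta\Big)\hat z\,d\theta
\le\sum_{p=0}^J\|z_p\|^2 .
\]
For $p\ge\Nb$, the inner sum on the left equals $\Gamma\rho^{-2p}\langle u_p,w_p\rangle$. For $\lambda\in[\mu,L]$, the function $1-\sum_jQ_j(\lambda)\cos j\theta$ is nonnegative with mean one, so $|Q_j(\lambda)|\le2$. The terms with $p<\Nb$ therefore sum to at most $2\Nb\sum_{p<\Nb}\|z_p\|^2$ in absolute value. Rearranging gives \eqref{master}.

For a run we have $w_p\in\mathcal W_p$, so the last sum in \eqref{master} vanishes by \eqref{orth}. Let $J\to\infty$ and use \eqref{block}. \qed

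\subsection{Runs with an exact geometric rate}
We use Carath\'eodory's representation theorem \cite[Chapter 4]{GS} in the following form. If a real symmetric Toeplitz matrix with first row $(c(0),\dots,c(l))$ is positive semidefinite and singular, then
\[
c(j)=\sum_s\nu_s\cos j\theta_s,\qquad 0\le j\le l,
\]
for finitely many weights $\nu_s>0$ and angles $\theta_s$. The vectors
\begin{equation}\label{stat}
z_p=\big(\sqrt{\nu_s}\cos p\theta_s,\ \sqrt{\nu_s}\sin p\theta_s\big)_s,\qquad p\in\mathbb Z,
\end{equation}
then have inner products $\langle z_p,z_{p-j}\rangle$ that do not depend on $p$ and equal $c(j)$ for $0\le j\le l$.

Fix distinct nodes $\lambda_1,\dots,\lambda_q\in[\mu,L]\setminus\{1/\eta\}$ and a set $S\subset\{1,\dots,q\}$ with $t$ elements. Evaluation at the nodes is a bijection $\cP\to\R^q$. Evaluation at the nodes in $S$ is a bijection $\cP'\to\R^t$, because $\cP'$ consists of the products of $(1-\eta\lambda)^{q-t+1}$ with polynomials of degree less than $t$. Lagrange interpolation gives
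\begin{equation}\label{lagr}
P(0)=\sum_{i=1}^q\ell_iP(\lambda_i)\quad(P\in\cP),\qquad
\ell_i=\frac1{1-\eta\lambda_i}\prod_{j\ne i}\frac{\lambda_j}{\lambda_j-\lambda_i}\ne0 .
\end{equation}
For $\rho>0$, define
\[
c_i(j)=\ell_i\rho^j\quad(1\le j\le N),\qquad
c_i^0=\begin{cases}\ell_i\,(1-\omega_-(\rho)),&\ell_i>0,\\ |\ell_i|\,(\omega_+(\rho)-1),&\ell_i<0.\end{cases}
\]
The Toeplitz matrix with first row $(c_i^0,c_i(1),\dots,c_i(N))$ is $\ell_i(K(\rho)-\omega_\mp I)$. It is positive semidefinite, singular and nonzero.

There is exactly one number $c_i^*$ that can be appended to this row so that the Toeplitz matrix of order $N+2$ is positive semidefinite. Existence follows from \eqref{stat}. For uniqueness, write the larger matrix as the Gram matrix of $z_0,\dots,z_{N+1}$. A null vector of the smaller matrix, suitably shifted, expresses $z_{N+1}$ through $z_1,\dots,z_N$, and this determines $\langle z_0,z_{N+1}\rangle$. The map $\rho\mapsto c_i^*$ has a closed graph and satisfies $|c_i^*|\le c_i^0$, so it is continuous.

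For $i\notin S$, put $c_i(0)=c_i^0$ and $c_i(N+1)=c_i^*$. For $i\in S$, determine the numbers $c_i(N+1)$ from the uniquely solvable system
\begin{equation}\label{last}
\sum_{i=1}^qP(\lambda_i)\,c_i(N+1)=P(0)\rho^{N+1}\qquad(P\in\cP'),
\end{equation}
and let $c_i(0)$ be the least number that makes $C_i=(c_i(|j-l|))_{0\le j,l\le N+1}$ positive semidefinite. Finally, set
\[
\mass(\rho)=\sum_{i=1}^qc_i(0).
\]

\begin{lemma}\label{lem2}
If $\mass(\rho_0)\le1$, then there are $\rho\ge\rho_0$, a symmetric matrix $A$ with $\sigma(A)=\{\lambda_1,\dots,\lambda_q\}$, and a run with $\|u_p\|=\rho^p$ for all $p$. For this run $\|x_k-x^*\|^{q/k}\to\rho$. If $\mass(\rho_0)<1$, then $\rho>\rho_0$.
\end{lemma}

\begin{proof}
The function $\mass$ is continuous, and $\mass(\rho)\ge\sum_i|c_i(1)|=\rho\sum_i|\ell_i|$. So $\mass(\rho)=1$ for some $\rho\ge\rho_0$. Fix this $\rho$.

Every $C_i$ is positive semidefinite and singular. Let $z_p^i$ be the corresponding vectors \eqref{stat}. A null vector of $C_i$ gives a linear relation among $N+2$ consecutive vectors, valid for every shift. Solving for the latest vector that occurs, we get
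\begin{equation}\label{rec}
z_p^i=\sum_{j=1}^{N+1}b_{ij}z_{p-j}^i\qquad(p\in\mathbb Z).
\end{equation}
For $i\notin S$ there is also a nontrivial relation among $N+1$ consecutive vectors. Shift it so that the earliest vector occurring in it is $z^i_{p-N-1}$. It then does not involve $z_p^i$. By adding a multiple of it to \eqref{rec}, we can give $b_{i,N+1}$ any value.

Choose $\tilde Q_{N+1}\in\cP'$ with $\tilde Q_{N+1}(\lambda_i)=b_{i,N+1}$ for $i\in S$, and arrange the same equality for $i\notin S$. (If $t=0$, then $\tilde Q_{N+1}=0$.) Next choose $\tilde Q_j\in\cP$ with $\tilde Q_j(\lambda_i)=b_{ij}$ for all $i$ and all $j\le N$. Let
\[
A=\bigoplus_i\lambda_iI,\qquad u_p=\rho^p\bigoplus_iz_p^i,\qquad P_j=\rho^j\tilde Q_j .
\]
Then $\|u_p\|^2=\rho^{2p}\mass(\rho)=\rho^{2p}$ and $u_p=\sum_jP_j(A)u_{p-j}$. By \eqref{lagr} and \eqref{last},
\[
\langle u_p,P(A)u_{p-j}\rangle=\rho^{2p-j}\sum_iP(\lambda_i)c_i(j)=P(0)\|u_p\|^2
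\]
for $P\in\cP$ and $1\le j\le N$, and also for $P\in\cP'$ and $j=N+1$. Taking the inner product of the recurrence with $u_p$ gives $\sum_jP_j(0)=1$. Both parts of \eqref{orth} follow, so $y_p=x^*+A^{-1}u_p$ defines a run. Since $M$ is invertible, \eqref{block} gives the rate of $x_k$.
\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{appB}

{\bf Convergence.} Let $\eta L<\tau_N:=\tau_N(q)$. Choose $\nu\in(0,\mu]$ so small that $\Lambda:=\nu+\tau_N(1/\eta-\nu)\ge L$, and put
\[
P(\lambda)=1-\frac{N+1}2\Big[1-T_q\Big(\frac{\Lambda+\nu-2\lambda}{\Lambda-\nu}\Big)\Big].
\]
At $\lambda=\nu+(\Lambda-\nu)\sin^2\phi$ this equals $1-(N+1)\sin^2q\phi$. Hence $-N\le P\le1$ on $[\mu,L]$. The point $1/\eta$ corresponds to $\sin^2\phi=1/\tau_N$, so $P(1/\eta)=0$ by \eqref{tau}, and $P\in\cP$. Since $\nu>0$, we have $P(0)>1$.

Let $a_j=\frac{2(N+1-j)}{N(N+1)}$ for $1\le j\le N$. These weights are positive with sum one, and
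\[
1+N\sum_{j=1}^Na_j\cos j\theta=\frac1{N+1}\Big|\sum_{j=0}^Ne^{\mathrm ij\theta}\Big|^2\ge0 .
\]
Thus $\sum_ja_j\cos j\theta\in[-1/N,1]$, and its product with a number in $[-N,1]$ is at most $1$. So $Q_j=a_jP$, with $Q_{N+1}=0$, satisfies \eqref{certa}. At $\rho=1$ we have $\Gamma=P(0)>1$, and by continuity \eqref{certb} holds for some $\rho<1$. Lemma \ref{lem1} now gives $\tau(m,q)\ge\tau_N$.

{\bf Divergence.} Let $\eta L\ge\tau_N$, and take the nodes $\lambda_i=L\sin^2\frac{i\pi}{2q}$, $1\le i\le q$. Then $\eta\lambda_i>1$ and $\lambda_q/\lambda_1\le q^2$. Put $w_q=1$ and $w_i=2$ for $i<q$. Discrete orthogonality of the cosines gives $G(0)=\sum_i(-1)^{i-1}w_iG(\lambda_i)$ for all polynomials $G$ of degree less than $q$. Therefore
\[
\ell_i=\frac{(-1)^iw_i}{\eta\lambda_i-1}.
\]
For integers $s\ge N$, define
\[
\Phi_s(\eta)=\sum_{i\text{ even}}|\ell_i|+s\sum_{i\text{ odd}}|\ell_i| .
\]
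When $\eta L=\tau_s(q)$, the polynomial given by $1-(s+1)\sin^2q\phi$ at $\lambda=L\sin^2\phi$ belongs to $\cP$. It equals $1$ at $0$ and at the even nodes, and $-s$ at the odd nodes. So \eqref{lagr} gives $\Phi_s(\eta)=1$ at this step size. Since $\eta\Phi_s(\eta)$ is decreasing,
\begin{equation}\label{Phi}
\Phi_s(\eta)\le\frac{\tau_s(q)}{\eta L}\qquad\text{for }\eta L\ge\tau_s(q).
\end{equation}

By Lemma \ref{lem2}, it suffices to find $S$ with $\mass(1)<1$. All entries of $K(1)$ equal one, so $\omega_-(1)=0$ and $\omega_+(1)=N+1$. For even $i$, the sequence \eqref{stat} of the smaller Toeplitz matrix is constant, and $c_i^0=c_i^*=\ell_i$. For odd $i$, any $N+1$ consecutive terms of it sum to zero. It then has period $N+1$, and $c_i^0=c_i^*=N|\ell_i|$. Hence $\sum_ic_i^0=\Phi_N(\eta)$. If $t=0$ this sum is $\mass(1)$, and (i) follows from \eqref{Phi}.

Let $t>0$. Put $\gamma_i^0=c_i^*-\ell_i$, which is $(N+1)|\ell_i|$ for odd $i$ and $0$ for even $i$. Write $c_i(N+1)=c_i^*-\gamma_i$, with $\gamma$ supported in $S$. By \eqref{lagr}, the system \eqref{last} becomes
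\begin{equation}\label{gam}
\sum_i\gamma_iP(\lambda_i)=\sum_i\gamma_i^0P(\lambda_i)\qquad(P\in\cP').
\end{equation}
Changing the two off-diagonal corner entries of a symmetric matrix by $\gamma_i$ moves its eigenvalues by at most $|\gamma_i|$. So $c_i(0)\le c_i^0+|\gamma_i|$, and
\[
\mass(1)\le\Phi_N(\eta)+\|\gamma\|_1 .
\]

Consider the linear program of minimizing $\sum_i\gamma_i$ over all $\gamma\ge0$ in $\R^q$ that satisfy the $t$ equations \eqref{gam}. The vector $\gamma^0$ is feasible, and there is an optimal basic solution, which has at most $t$ nonzero entries. Let $S$ contain its support. Then $\|\gamma\|_1\le\|\gamma^0\|_1$, so $\mass(1)\le\Phi_{2N+1}(\eta)$. With \eqref{Phi} this proves (iii).

If $t=1$, then $\cP'$ is spanned by $(1-\eta\lambda)^q$. Take $S=\{q\}$. Since $\sum_{i\text{ odd}}w_i=q$,
\[
0\le\gamma_q=\sum_{i\text{ odd}}\frac{(N+1)w_i}{\eta\lambda_i-1}\Big(\frac{\eta\lambda_i-1}{\eta L-1}\Big)^q\le\frac{(N+1)q}{\eta L-1}=\frac{m+q}{\eta L-1}.
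\]
Thus $\mass(1)<(\tau_N+m+q)/(\eta L-1)$, which proves (ii). \qed

\section{Proof of Theorem \ref{thm2} and Corollary \ref{cor}}\label{appC}

For $0<\rho<1$, the symbol of $K(\rho)$ is the Poisson kernel, whose range is $[\frac{1-\rho}{1+\rho},\frac{1+\rho}{1-\rho}]$. Using also the trace and a $2\times2$ principal submatrix, we get
\begin{equation}\label{om}
\frac{1-\rho}{1+\rho}\le\omega_-\le1-\rho,\qquad 1+\rho\le\omega_+\le\min\Big\{N+1,\frac{1+\rho}{1-\rho}\Big\}.
\end{equation}
For $0<\rho'<1$, the matrix $K(\rho\rho')-\omega_-(\rho)I$ is the entrywise product of $K(\rho')\succ0$ with $K(\rho)-\omega_-(\rho)I$. The latter is positive semidefinite with positive diagonal, so the product is positive definite. Hence $\omega_-$ is strictly decreasing, and in the same way $\omega_+$ is strictly increasing. By \eqref{om}, their ratio increases from $1$ to $\infty$. So \eqref{kms} has a unique solution.

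{\bf Part (i).} Let $d=q-h$ and $\rho_N(d)<\rho<1$. Put $\Lambda=\eta^{-1}\csc^2\frac\pi{2h}\ge L$ and
\begin{equation}\label{Y}
\chi(\lambda)=\frac{1+T_h(1-2\lambda/\Lambda)}2,\qquad Y(\lambda)=T_d\Big(\frac{L+\mu-2\lambda}{L-\mu}\Big).
\end{equation}
Since $\chi(\Lambda\sin^2\phi)=\cos^2h\phi$, we have $\chi(0)=1$, $\chi(1/\eta)=0$, and $0\le\chi\le1$ on $[\mu,L]$. Also $|Y|\le1$ on $[\mu,L]$ and $Y(0)=X_d$.

Let $\zeta^\pm$ be real unit eigenvectors of $K(\rho)$ for $\omega_\pm$, and let $a_j^\pm=-2\sum_l\zeta_l^\pm\zeta_{l+j}^\pm$. Then
\[
1-\sum_{j=1}^Na_j^\pm\cos j\theta=\Big|\sum_{l=0}^N\zeta_l^\pm e^{\mathrm il\theta}\Big|^2\ge0,\qquad
1-\sum_{j=1}^Na_j^\pm\rho^j=\omega_\pm .
\]
Define $Q_{N+1}=0$ and
\[
Q_j=\chi\cdot\Big(\frac{1+Y}2\,a_j^-+\frac{1-Y}2\,a_j^+\Big)\in\cP,\qquad 1\le j\le N .
\]
For $\lambda\in[\mu,L]$, the sum in \eqref{certa} is $\chi(\lambda)$ times a convex combination of two numbers that are at most $1$. So \eqref{certa} holds. Finally,
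\[
\Gamma=1+\tfrac12\big[(X_d-1)\omega_+-(X_d+1)\omega_-\big]>1,
\]
because $\rho>\rho_N(d)$.

{\bf Part (ii).} Let $\rho=\rho_N(q)$, $a=1-\omega_->0$ and $b=\omega_+-1>0$. Suppose that $P\in\cP$ and $-b\le P\le a$ on $[\mu,L]$. The extremal property of $T_q$ and \eqref{kms} give
\begin{equation}\label{cheb}
P(0)\le\frac{a-b}2+\frac{a+b}2X_q=1 .
\end{equation}
Let $E_\lambda$ denote evaluation at $\lambda$, an element of the $q$-dimensional dual of $\cP$. Let $\mathcal C$ be the convex hull of the points $E_\lambda/a$ and $-E_\lambda/b$ with $\lambda\in[\mu,L]$. This set is compact and has $0$ in its interior. By \eqref{cheb} and the separation theorem, $E_0\in\mathcal C$.

As $E_0\ne0$, some multiple $sE_0$ with $s\ge1$ lies on the boundary of $\mathcal C$. A boundary point is a convex combination of at most $q$ of the generating points. Merging equal nodes and discarding $E_{1/\eta}=0$, we obtain
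\[
E_0=\sum_i\ell_iE_{\lambda_i},\qquad a\sum_{\ell_i>0}\ell_i+b\sum_{\ell_i<0}|\ell_i|\le1,
\]
with at most $q$ distinct nodes in $[\mu,L]\setminus\{1/\eta\}$. There are exactly $q$ nodes, since otherwise some $P\in\cP$ would vanish at all of them but not at $0$. So the $\ell_i$ are the weights \eqref{lagr}, and the last inequality says that $\mass(\rho)\le1$. Lemma \ref{lem2} gives $\varrho\ge\rho$.

{\bf Part (iii).} As $\kappa\to\infty$, we have $X_d-1\sim2d^2/\kappa$. So the right side of \eqref{kms} is asymptotic to $\kappa/d^2$, which forces $\rho\to1$ and $\omega_+\to N+1$. The matrix $(1-\rho^2)K(\rho)^{-1}$ is tridiagonal, with diagonal $(1,1+\rho^2,\dots,1+\rho^2,1)$ and off-diagonal entries $-\rho$. It tends to the Laplacian of the path on $N+1$ vertices, whose largest eigenvalue is $2+2\cos\frac\pi{N+1}$. Hence $\omega_-\sim(1-\rho)/(1+\cos\frac\pi{N+1})$, and (iii) follows. \qed

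{\bf Proof of Corollary \ref{cor}.} Let $y=d\operatorname{artanh}\kappa^{-1/2}$, and write $\rho_N(d)=e^{-2s}$. Then $X_d=\cosh2y$, and \eqref{kms} reads $\omega_+/\omega_-=\coth^2y$. We show that
\begin{equation}\label{order}
\frac{1}{8e^2}\,y\min\{1,(N+1)y\}\le s\le2y\min\{1,(N+1)y\}.
\end{equation}
By \eqref{om}, $\coth^2y\le\coth s\cdot\min\{N+1,\coth s\}$. So $s\le y$ and $\tanh s\le(N+1)y^2$. If $(N+1)y\le1$, then $s\le1/2$ and hence $s\le2\tanh s$. This gives the upper bound.

For $y\ge1$, note that \eqref{om} and \eqref{kms} imply $\rho_N(d)\le1/X_d$. Hence $s\ge y-\frac12\log2\ge y/2$. For $y<1$, use $\coth y\le2/y$ and $\omega_-\le2s$ to get $s\ge\omega_+y^2/8$. Test $K$ on the indicator vector of $l=\min\{N+1,\lceil1/y\rceil\}$ consecutive indices. Since $s\le y$, this gives $\omega_+\ge le^{-2s(l-1)}\ge le^{-2}$. The lower bound in \eqref{order} follows.

Now apply Theorem \ref{thm2}(i) with $h=\lfloor2q/3\rfloor$, and Theorem \ref{thm2}(ii). In both cases the degree $d$ lies in $[q/3,q]$. Moreover $m\le(N+1)q\le4m$, and $\operatorname{artanh}\kappa^{-1/2}$ lies in $[\kappa^{-1/2},2\kappa^{-1/2}]$ for $\kappa\ge2$. By \eqref{order}, $s/q$ is within absolute factors of $\min\{m/\kappa,\kappa^{-1/2}\}$. \qed

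\section{Proof of Theorem \ref{thm3}}\label{appD}

Here $N=t=1$, and $\cP'$ is spanned by $V(\lambda)=(1-\eta\lambda)^m$. On $[0,L]$ this function is decreasing, with values in $[0,1]$.

{\bf Upper bound on $\varrho$.} Let $h=\lceil\sqrt{m+1}\,\rceil\ge2$, and write $s=\lambda/L=\sin^2\phi$. The polynomial
\[
\Psi(\lambda)=\Big(\frac{\sin h\phi}{h\sin\phi}\Big)^2=\prod_{l=1}^{h-1}\Big(1-\frac{s}{\sin^2(l\pi/h)}\Big)
\]
has degree $h-1$, and $\Psi(0)=1$. We claim that
\begin{equation}\label{psi}
0\le\Psi\le(3+V)/4\qquad\text{on }[0,L].
\end{equation}
If $s\ge\sin^2(\pi/h)$, then $\Psi\le1/(h^2s)\le1/4$. Otherwise all factors of the product lie in $[0,1]$. Since $\sum_l\csc^2(l\pi/h)=(h^2-1)/3\ge m/3$, we then have
\[
\Psi\le\frac1{1+ms/3}\le\max\Big\{\frac34,\,1-\frac{ms}4\Big\}\le\frac{3+V}4 .
\]
The last step uses $V\ge\max\{0,1-ms\}$. This proves \eqref{psi}.

With $Y$ as in \eqref{Y} and $d=m-h$, set
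\[
Q_1=\tfrac43(1-\eta\lambda)\Psi Y\in\cP,\qquad Q_2=-\tfrac13V\in\cP' .
\]
Fix $\lambda\in[\mu,L]$, and let $b=V(\lambda)/3\in[0,1/3]$ and $\xi=|\cos\theta|$. By \eqref{psi}, $|Q_1(\lambda)|\le1+b$. Hence
\begin{align*}
1-Q_1\cos\theta-Q_2\cos2\theta&\ge1-(1+b)\xi+b(2\xi^2-1)\\
&=(1-\xi)(1-b-2b\xi)\ge0 .
\end{align*}
Also $\Gamma=(4X_d\rho-\rho^2)/3$, which exceeds $1$ for $2X_d-\sqrt{4X_d^2-3}<\rho<1$. So these $\rho$ are certified. The left endpoint is $1-4d^2/\kappa+O(\kappa^{-2})$, which gives the lower limit in the theorem.

{\bf Lower bound on $\varrho$.} Let $\lambda_i=\mu+(L-\mu)\sin^2\frac{(i-1)\pi}{2m}$ for $1\le i\le m+1$. Let $\tilde\ell_i$ be the values at $0$ of the Lagrange basis polynomials for these $m+1$ points. Their signs alternate and $\tilde\ell_1\ge1$. Interpolating the Chebyshev polynomial gives $\sum_i|\tilde\ell_i|=X_m$.

We apply Lemma \ref{lem2} with the first $m$ nodes and $S=\{1\}$. The weights \eqref{lagr} are $\ell_i=\tilde\ell_i(1-\lambda_i/L)/(1-\eta\lambda_i)$, so $|\ell_i|\le|\tilde\ell_i|$. Put $\delta=X_m-1\sim2m^2/\kappa$ and $w=\sum_{i\ge2}|\ell_i|$. Then
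\[
0\le w\le\delta,\qquad 0<\ell_1\le1+\delta-w .
\]
Fix $a>2$ and let $\rho=1-a\delta$, with $\kappa$ large. Since $\omega_\pm=1\pm\rho$, we have $c_i(0)=c_i(2)=\rho|\ell_i|$ for $i\ge2$. Equation \eqref{last} then gives
\[
\rho^2-\rho w\le c_1(2)\le\frac{\rho^2}{V(\mu)}\le1-2a\delta+\frac m\kappa+O(\delta^2).
\]
Let $\bar c=1-\rho w\ge1-\delta$. The Toeplitz matrix with first row $(\bar c,c_1(1),c_1(2))$ is positive semidefinite provided that
\[
\bar c>0,\qquad \bar c\ge c_1(2),\qquad \bar c\,(\bar c+c_1(2))\ge2c_1(1)^2 .
\]
The first two conditions hold for large $\kappa$. So does the third, because $a>2$ and
\begin{align*}
\bar c\,(\bar c+c_1(2))&\ge(1-\rho w)(1+\rho^2-2\rho w)=2(1-2w-a\delta)+O(\delta^2),\\
2c_1(1)^2&\le2\rho^2(1+\delta-w)^2=2\big(1-2w-(2a-2)\delta\big)+O(\delta^2).
\end{align*}
Hence $c_1(0)\le\bar c$ and $\mass(\rho)\le\bar c+\rho w=1$. Lemma \ref{lem2} gives $\varrho\ge1-a\delta$ for all large $\kappa$. Letting $a\downarrow2$ gives the upper limit in the theorem. \qed

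\section{Proof of Theorem \ref{thm4}}\label{appE}

Let $0<\varepsilon\le1/2$. Constants written $C$ do not depend on $\varepsilon$, on the initial data or on the number of steps. Constants written $C_\varepsilon$ may depend on $\varepsilon$. Put $M=I-\eta A$ and
\[
e_k=W^{-1/2}(x_k-x^*),\qquad g_k=Ae_k,\qquad \tilde g_k=-\eta^{-1}W^{-1/2}R_k .
\]
In these coordinates, the plain update is $e_k-\eta\tilde g_k$. Up to a constant factor, which does not affect \eqref{reg}, we have $\|R_j\|_k^2=\tilde g_j^\top B_k\tilde g_j$. Here $B_k=\diag(\bar r/r_{k+1})$ for the energy norm, and $B_k=I$ in the Euclidean case.

By \eqref{aegd},
\[
\tilde g_k=W^{-1/2}\,\frac{\diag(r_{k+1})}{F(x_k)}\,\nabla f(x_k),
\]
and $r_{k+1}\to\bar r$ as $(x_k,r_k)\to(x^*,\bar r)$. So there is a neighborhood $U$ of $(x^*,\bar r)$, depending on $\varepsilon$, such that $(x_k,r_k)\in U$ implies
\begin{equation}\label{near}
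\|\tilde g_k-g_k\|\le\varepsilon^2\|g_k\|,\qquad\|B_k-I\|\le\varepsilon^2,\qquad\|v_k\|\le C\|g_k\| .
\end{equation}
Assume that $(x_k,r_k)\in U$ for all $k\le k_0$. We prove the error bound for $k\le k_0+1$, with a constant independent of $k_0$.

{\bf Step 1: the blocks.} For $pq\le k_0$, let $u_p=\sum_j\alpha_j^{pq}g_j$ and $E_p^2=\sum_j\|g_j\|^2$. Both sums run over the window at time $pq$, with the convention $u_0=g_0$ and $E_0=\|g_0\|$. Terms with a negative index are zero.

Comparison with $(0,\dots,0,1)$ in \eqref{reg} gives $\|\alpha^{pq}\|^2\le2/\varepsilon$. Hence
\begin{equation}\label{coef}
\|u_p\|\le C\varepsilon^{-1/2}E_p,\qquad\Big\|\sum_j\alpha_j^{pq}(\tilde g_j-g_j)\Big\|\le C\varepsilon^{3/2}E_p .
\end{equation}
A mixing step gives $g_{pq+1}=Mu_p-\eta A\sum_j\alpha_j^{pq}(\tilde g_j-g_j)$, and a plain step gives $g_{k+1}=Mg_k-\eta A(\tilde g_k-g_k)$. Therefore
\begin{equation}\label{blk}
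\|g_{pq+i}-M^iu_p\|\le C\varepsilon^{3/2}E_p,\qquad1\le i\le q,\quad pq+i\le k_0+1 .
\end{equation}
In particular $E_p\le C\sum_{j=1}^{\Nb}(\|u_{p-j}\|+\varepsilon E_{p-j})$ for $p\ge1$. Define
\[
\mathcal U=\sum_{pq\le k_0}\rho^{-2p}\|u_p\|^2,\qquad\mathcal E=\sum_{pq\le k_0}\rho^{-2p}E_p^2 .
\]
Summation gives $\mathcal E\le C\mathcal U+C\varepsilon^2\mathcal E$. So $\mathcal E\le C\mathcal U$ for small $\varepsilon$.

{\bf Step 2: optimality.} Let $p\ge\Nb$ and $\alpha=\alpha^{pq}$. Expand the polynomials $P_j^*$ of Appendix \ref{appA} in powers of $1-\eta\lambda$. Their coefficients form a fixed vector $\alpha^*\in\R^{m+1}$ with sum one. By \eqref{blk}, the vector $w_p=\sum_jP_j^*(A)u_{p-j}$ satisfies
\[
\Big\|\sum_j\alpha_j^*g_j-w_p\Big\|\le C\varepsilon^{3/2}\sum_{j=1}^{\Nb}E_{p-j}.
\]
The derivative of the objective in \eqref{reg}, at $\alpha$ and in the direction $\alpha^*-\alpha$, is zero. Since $\langle\alpha,\alpha^*-\alpha\rangle\le\|\alpha^*\|^2/4$, this gives
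\[
\Big(\sum_j\alpha_j\tilde g_j\Big)^{\!\top}B_{pq}\sum_j(\alpha_j-\alpha_j^*)\tilde g_j\le C\varepsilon E_p^2 .
\]
Replace $\tilde g_j$ by $g_j$, $B_{pq}$ by $I$, and $\sum_j\alpha_j^*g_j$ by $w_p$. By \eqref{near}, \eqref{coef} and the bound on $w_p$ above,
\begin{equation}\label{approx}
\langle u_p,u_p-w_p\rangle\le C\varepsilon\sum_{j=0}^{\Nb}E_{p-j}^2 .
\end{equation}

{\bf Step 3: summation.} Let $\mathcal U_0$ be the part of $\mathcal U$ with $p<\Nb$. It involves a bounded number of steps, so $\mathcal U_0\le C_\varepsilon\|g_0\|^2$ by \eqref{coef} and \eqref{blk}. Inequality \eqref{master} holds for arbitrary vectors. Together with \eqref{approx} it gives
\[
\mathcal U\le C\mathcal U_0+C\varepsilon\mathcal E\le C\mathcal U_0+C\varepsilon\,\mathcal U,
\]
which is also trivially true if $k_0<\Nb q$. For small $\varepsilon$ we conclude that $\mathcal U+\mathcal E\le C_\varepsilon\|g_0\|^2$. By \eqref{blk},
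\[
\|x_k-x^*\|\le C_\varepsilon\rho^{k/q}\|x_0-x^*\|,\qquad k\le k_0+1 .
\]
Since $\rho<1$, \eqref{aegd} and \eqref{near} give, componentwise,
\[
r_0\ge r_{k_0+1}\ge\Big(1-2\eta\sum_{k\le k_0}\|v_k\|^2\Big)r_0\ge\big(1-C_\varepsilon\|x_0-x^*\|^2\big)r_0 .
\]
If $\delta$ is small enough, independently of $k_0$, then $(x_0,r_0)\in U$ and these two bounds place $(x_{k_0+1},r_{k_0+1})$ in $U$. The theorem follows by induction on $k_0$. \qed

\end{document}
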